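\documentclass[11pt]{article}
\usepackage[hscale=0.7,vscale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Fid}{\operatorname{Fid}}
\newcommand{\tle}{\trianglelefteq}

\begin{document}

\title{Online Local Learning at the Refutation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online local learning, a learner labels $r$ items in each of $T$ rounds and is compared with the best single assignment of $k$ labels to all $n$ items. For $r=2$, Christiano gave an efficient strategy with regret $\mathcal{O}(\sqrt{nk^3T})$, and Awasthi, Charikar, Lai and Risteski sharpened the bound to $\mathcal{O}(\sqrt{nkT})$. For larger $r$ and constant $k$ these results give $\mathcal{O}(\sqrt{n^{\lceil r/2\rceil}T})$, and Christiano asked whether an efficient strategy can do better.

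We give an efficient strategy with regret $\mathcal{O}(\sqrt{n^{r/2}k^rT})$ for every fixed $r$. This answers the question for all odd $r$, and a smaller exponent of $n$ would contradict the conjectured hardness of refuting random $r$-XOR. For every $r\ge3$ we also obtain polynomially smaller regret in subexponential time, and for $r=2$ we improve the bound to $\mathcal{O}(n\sqrt{T\log(1+k/n)})$. The main new tool is a regularizer for pseudodistributions with matrix entries, built from the quantum fidelity.
\end{abstract}

\section{Introduction}

Many predictions concern a few objects drawn from a large population, and often more than two objects are involved. We may have to guess:
\begin{itemize}
\item whether three people will work well together,
\item whether a given reader will like a given article on a given device, or
\item whether a combination of several drugs is safe.
\end{itemize}
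A natural hypothesis in each case is that every object carries a hidden label, and that the labels in a group determine the outcome. Fitting the labels is a constraint satisfaction problem, and is hard in general.

Christiano \cite{Chr} showed that for pairs and a constant number of labels, an efficient learner can nevertheless achieve optimal regret. His result extends to groups of size $r$ by treating each half of a group as one item. When $r$ is odd the halves are unequal, and triples become as expensive as quadruples: the guarantee is useful only after about $n^2$ rounds. We show that about $n^{3/2}$ rounds suffice for triples, and $n^{r/2}$ in general. This is the number of equations that the best known polynomial-time algorithms need to refute a \emph{uniformly random} instance of $r$-XOR. We reach it against an adaptive adversary, with no logarithmic loss.

\subsection{Local Prediction Problems}

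\subsubsection{$r$-Local Prediction}

We use the model of \cite{Chr}. There is a set $\cU$ of $n$ items and a set $\cL$ of $k$ labels. Round $t=1,\dots,T$ has three steps.
\begin{enumerate}
\item A tuple $I_t\in\cU^r$ is chosen by nature and shown to the learner.
\item The learner commits to a distribution $p_t$ on $\cL^r$.
\item Nature announces $c_t:\cL^r\to[-1,1]$, and the learner earns $\ip{p_t}{c_t}$.
\end{enumerate}
The \emph{regret} is
\[ \max_{\ell:\cU\to\cL}\ \sum_t c_t(\ell(I_t))-\sum_t\ip{p_t}{c_t}. \]
A strategy is \emph{efficient} if it runs in time $\mathrm{poly}(n,k,T)$. Our strategies compute $p_t$ deterministically, and their guarantees hold for all choices of nature. Implicit constants depend only on $r$. We assume that $T$ is known, since the usual doubling trick removes this assumption.

Our main result is the following.

\begin{theorem}\label{main}
For every $r\ge2$, there is an efficient strategy for $r$-local prediction with regret
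\[ \Oh{\sqrt{n^{r/2}\,k^r\,T}}. \]
\end{theorem}

For $k=\Oh1$ and odd $r$, this is smaller than the previous bound by a factor $n^{1/4}$. When $r\ge3$, of either parity, more time buys still smaller regret.

\begin{theorem}\label{tradeoff}
For every $r\ge2$ and every integer $1\le h\le n/2$, there is a strategy for $r$-local prediction with running time $(enk/h)^{\Oh h}\,\mathrm{poly}(T)$ and regret
\[ \Oh{\sqrt{n\,(n/h)^{r/2-1}\,k^r\log(enk/h)\,T}}. \]
\end{theorem}

For constant $k$, this curve runs from polynomial time at $h=1$ to the information-theoretic rate $\sqrt{nT}$ at $h=\lfloor n/2\rfloor$.

\subsubsection{Many labels}

For $r=2$ the known efficient bounds are $\mathcal{O}(\sqrt{nkT})$, from \cite{ACLR}, and $\mathcal{O}(n\sqrt{T\log k})$, from learning each pair separately. A short reduction gives a single bound that is at least as good as both.

\begin{theorem}\label{labels}
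For even $r$, there is an efficient strategy for $r$-local prediction with regret
\[ \Oh{\sqrt{n^r\log\left(1+(k/n)^{r/2}\right)T}}. \]
\end{theorem}

The gain here is modest. For $r=2$ it is strict when $k=\omega(n)$ and $k\le n^{1+o(1)}$. At $k=n\log n$, for instance, it replaces $\log n$ by $\log\log n$.

\subsection{Examples}

\subsubsection{Online max-XOR}

Let $\cL=\{+1,-1\}$. The learner is shown $r$ items, and nature then picks a sign $b_t$. The payoff is $b_t$ times the product of the $r$ labels. The learner thus competes with the best solution of a system of parity equations that it sees one at a time. For $r=2$ this is online max-cut. For $r=3$, Theorem~\ref{main} lowers the regret from $\mathcal{O}(n\sqrt T)$ to $\mathcal{O}(n^{3/4}\sqrt T)$.

\subsubsection{Semirandom refutation}

A system of $r$-XOR equations is \emph{semirandom} if its left-hand sides are arbitrary and its right-hand sides are independent uniform signs.

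\begin{corollary}\label{refute}
There is a constant $C=C(r)$ and a polynomial-time algorithm that, given any $T$ equations of $r$-XOR on $n$ variables, outputs an upper bound on the fraction that can be satisfied simultaneously. On a semirandom system with $T\ge Cn^{r/2}/\epsilon^2$, the output is at most $\frac12+\epsilon$ with probability at least $1-e^{-\epsilon^2T/2}$.
\end{corollary}

\begin{proof}
Present the equations to the strategy of Theorem~\ref{main}. Its payoff plus its regret bound is an upper bound on the payoff of every assignment, and an assignment with payoff $2\epsilon T$ satisfies a fraction $\frac12+\epsilon$. The regret bound is at most $\epsilon T$ if $C$ is large. With random signs, the strategy's payoff is a martingale with increments in $[-1,1]$. By Azuma's inequality it exceeds $\epsilon T$ with probability at most $e^{-\epsilon^2T/2}$.
\end{proof}

The same argument turns an efficient strategy with regret $\mathcal{O}(\sqrt{n^{r/2-\delta}T})$ for $k=2$ into a polynomial-time strong refutation of random $r$-XOR with $\mathcal{O}(n^{r/2-\delta})$ equations. This is conjectured to be impossible, and is known to be impossible for the sum-of-squares hierarchy \cite{KMOW,ZRL}. In this conditional sense the exponent of $n$ in Theorem~\ref{main} is optimal. Reductions of this kind are standard \cite{DLS,BM,ACLR}.

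\subsection{Motivation}

Consider online max-XOR with $r=3$. The payoff of an assignment $x$ is $\sum_ix_iu_i$, where $u_i$ is the sum of $b_tx_jx_{j'}$ over the rounds with $I_t=(i,j,j')$. Refutation algorithms bound this by $\sqrt{n\sum_iu_i^2}$, which leaves a polynomial of even degree. In one round, $\sum_iu_i^2$ grows by $1+2b_tx_jx_{j'}u_i$. The quartic polynomial $x_jx_{j'}u_i$ is known before $b_t$ is revealed, so a matrix learner can try to predict its value.

Two difficulties arise. First, the regret of the matrix learner depends on the derivatives of the $u_i$. In refutation, random signs keep these small, but here nothing is random. We observe that the squared derivatives are sums of the same kind as $\sum_iu_i^2$, and we control them by further learners, recursively.

Second, the usual matrix learner loses a factor $\log n$. The $\log\det$ regularizer of \cite{Chr} removes this factor for payoffs that touch few entries of a matrix, but $x_jx_{j'}u_i$ touches many. We instead view it as a $2$-local payoff on the pair $(j,j')$ whose coefficient is a \emph{matrix}, and we find a regularizer for that problem.

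\subsection{Relaxations}\label{relaxations}

For a labeling $\ell$, let $y\in\{0,1\}^{\cU\times\cL}$ be its indicator vector, so that $\|y\|^2=n$. Unless we say otherwise, $\|\cdot\|$ and $\ip\cdot\cdot$ are the entrywise Euclidean norm and inner product, for matrices and tensors as well as vectors. We use two relaxations.

The first is a version of the Kikuchi construction \cite{WAM}. Fix $1\le h\le n/2$ and put
\[ m=n/h,\qquad \Lambda=h\log(enk/h). \]
Let $\cH$ be the real space with an orthonormal basis indexed by the partial labelings of $h-1$ or $h$ items. Then $\log\dim\cH=\Oh\Lambda$. A labeling $\ell$ gives a unit vector $\Psi\in\cH$, with coefficient $\big(2\binom ns\big)^{-1/2}$ on each restriction of $\ell$ to $s\in\{h-1,h\}$ items and coefficient zero elsewhere. We relax the tensor powers of $\Psi\Psi^\top$ to arbitrary \emph{density matrices}, that is, positive semidefinite matrices of trace one.

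The second relaxation has parameters $N,K,d$, and describes an assignment of $K$ labels to $N$ \emph{sites} together with a unit vector in $\R^d$. Consider symmetric matrices $W$ made of $d\times d$ blocks $W_{(j,b)(j',b')}$, with $j,j'\in[N]$ and $b,b'\in[K]$. Let $\cW$ consist of those for which
\[ W\succeq\frac{I}{2Kd},\qquad W_{(j,b)(j,b')}=0\ \text{ if } b\ne b',\qquad \sum_bW_{(j,b)(j,b)}=\rho\ \text{ for all } j, \]
where $\rho=\rho(W)$ is a density matrix that does not depend on $j$.

\subsection{Related work}

Hazan, Kale and Shalev-Shwartz \cite{HKS} used the von Neumann entropy to obtain nearly optimal regret for online max-cut and other matrix problems. Christiano \cite{Chr} defined local prediction, removed their logarithmic factor, and posed the problem for $r>2$. Awasthi, Charikar, Lai and Risteski \cite{ACLR} proved that his strategy for $2$-local prediction has regret $\mathcal{O}(\sqrt{nkT})$. They also showed that the exponent of $k$ cannot be lowered if planted clique is hard, and asked whether subexponential time helps. Theorem~\ref{tradeoff} shows that it does for $r\ge3$; it gives no gain for $r=2$. We know of no earlier efficient strategy that beats $\sqrt{n^{\lceil r/2\rceil}T}$.

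The threshold $n^{r/2}$ is familiar from problems with random inputs. It appears in the refutation of random constraints \cite{CGL,AOW} and in tensor completion from independent samples \cite{BM,FR}. Our Cauchy--Schwarz step comes from this work. For semirandom systems, a sequence of papers \cite{AGK,GKM,HKM} led to refutation with $\mathcal{O}(n(n/h)^{r/2-1}\epsilon^{-4}\log n)$ equations in time $n^{\Oh h}$. Our separation of frequent and rare tuples is an online form of their hypergraph decompositions. When the left-hand sides are random, the logarithm was removed by d'Orsi and Trevisan \cite{dOT} in polynomial time, and by Schmidhuber and Hastings \cite{SH} for growing $h$. For odd $r$, Corollary~\ref{refute} appears to be the first bound without a logarithm for arbitrary left-hand sides.

Several of our tools from online learning are known. The reduction to unconstrained predictions is due to Cutkosky and Orabona \cite{CO}. Subtracting a variance term, so that it is charged to the comparator, follows Steinhardt and Liang \cite{SL}. The parallel between regret bounds and martingale inequalities is developed in \cite{RS}. For $d=1$ our new regularizer reduces to $\tr W^{1/2}$, which Allen-Zhu, Liao and Orecchia \cite{ALO} used to avoid a logarithm in spectral sparsification. The fidelity with a matrix $I\otimes\rho$ also appears in the conditional max-entropy of quantum information theory \cite{KRS}.

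\section{Our algorithm}

We first set up a way of combining learners. We then prove Theorem~\ref{tradeoff} using the entropy regularizer. For odd $r$ and $h=1$, the logarithm matters in only one of the learners in that proof, and replacing this learner gives Theorem~\ref{main}.

\subsection{Follow-the-Regularized Leader}

We work in an \emph{unconstrained game}. Here the learner responds to $I_t$ with an arbitrary vector $w_t\in\R^{\cL^r}$, and the entries of $c_t$ are at most $k^{-r/2}$ in absolute value. In particular $\|c_t\|\le1$.

\begin{definition}
Let $Z$ and $Z'$ be real numbers that depend on the choices of nature and on a labeling $\ell$. We write $Z\tle Z'$ if some learner in the unconstrained game guarantees
\[ Z\le Z'+\sum_t\ip{w_t}{c_t} \]
for all $\ell$ and all choices of nature, within the running time of the theorem being proved.
\end{definition}

The relation $\tle$ follows from $\le$, by playing zero. Relations can be added, chained, and multiplied by positive numbers, by adding or scaling the predictions. Terms can also be moved from one side to the other. Each of our arguments combines $\Oh1$ learners in this way. We call a quantity \emph{predictable} in round $t$ if the learner can compute it before $c_t$ is revealed.

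The next lemma is a special case of the reduction in \cite{CO}. Its proof is in the appendix.

\begin{lemma}\label{unconstrained}
If $\sum_tc_t(\ell(I_t))\tle U$ for a number $U$, then there is a strategy for $r$-local prediction with regret at most $2k^{r/2}U$ and polynomial overhead in time.
\end{lemma}

Now let $\cC$ be a compact convex set, and let $\reg$ be a continuous concave function on it. Its Bregman divergence is
\[ \Delta(A',A)=\reg(A)+\ip{\nabla\reg(A)}{A'-A}-\reg(A'). \]
In round $t$, a linear function $V_t$ that is nonnegative on $\cC$ is known in advance, and a linear payoff $\phi_t$ is revealed afterwards. Given $\theta>0$, we play
\begin{equation}\label{ftrl}
A_t\in\arg\max_{A\in\cC}\Big\{\frac{\reg(A)}\theta+\sum_{s<t}\big(\phi_s(A)-4\theta V_s(A)\big)-2\theta V_t(A)\Big\}.
\end{equation}

\begin{lemma}\label{leader}
Suppose that the values of $\reg$ lie in an interval of length $M$, that $\reg$ is differentiable at each $A_t$, and that for all $t$ and all $A\in\cC$,
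\begin{equation}\label{stable}
\big(\phi_t(A)-\phi_t(A_t)\big)^2\le8\,\Delta(A,A_t)\big(V_t(A)+V_t(A_t)\big).
\end{equation}
Then every $A\in\cC$ satisfies
\[ \sum_t\phi_t(A)\le\sum_t\phi_t(A_t)+\frac M\theta+4\theta\sum_tV_t(A). \]
\end{lemma}

\begin{proof}
Let $\Phi_t=\reg/\theta+\sum_{s\le t}(\phi_s-4\theta V_s)$. The first-order optimality of $A_t$ gives
\[ \Phi_{t-1}(A)-2\theta V_t(A)\le\Phi_{t-1}(A_t)-2\theta V_t(A_t)-\Delta(A,A_t)/\theta. \]
By \eqref{stable} and the AM--GM inequality,
\[ \phi_t(A)-2\theta V_t(A)\le\phi_t(A_t)+2\theta V_t(A_t)+\Delta(A,A_t)/\theta. \]
Adding these shows that $\max\Phi_t\le\max\Phi_{t-1}+\phi_t(A_t)$. Now sum over $t$.
\end{proof}

In our applications $\phi_t$ depends linearly on $c_t$, with predictable coefficients. Hence $\phi_t(A_t)=\ip{w_t}{c_t}$ for a predictable $w_t$.\footnote{We treat \eqref{ftrl} as solved exactly. A feasible point $A$ within $\epsilon$ of the optimum has $\Delta(A,A_t)\le\theta\epsilon$, so \eqref{stable} bounds the cost of playing it instead. Accuracy inverse polynomial in $T$ and the dimension is enough.} We will twice use the inequality
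\begin{equation}\label{scalar}
\mu-1-\log\mu\ge(\sqrt\mu-1)^2\qquad(\mu>0),
\end{equation}
which is a rearrangement of $\log\sqrt\mu\le\sqrt\mu-1$.

\subsection{Regularizing relaxations with entropy}

Let $\kappa=2n/\sqrt{h(n-h+1)}$, so that $\kappa^2\le8m$. For $\alpha=(i,b)\in\cU\times\cL$, define an operator $E_\alpha$ on $\cH$ as follows. A partial labeling of $h-1$ items that is undefined at $i$ is sent to $\kappa$ times its extension by $i\mapsto b$. All other basis vectors are sent to zero. A count, given in the appendix, shows the following.

\begin{lemma}\label{gram}
We have $\ip\Psi{E_\alpha\Psi}=y_\alpha$. The Gram matrix $\Gamma_+$ of the vectors $E_\alpha\Psi$ and the Gram matrix $\Gamma_-$ of the vectors $E_\alpha^\top\Psi$ satisfy
\[ \Gamma_+\preceq4(yy^\top+mI),\qquad\Gamma_-\preceq4(yy^\top+I). \]
\end{lemma}

For a set of positions $S\subseteq[r]$, let $c_t^S\in\R^{\cL^S}$ be obtained from $c_t$ by fixing the arguments outside $S$ to agree with $\ell(I_t)$. Note that $\|c_t^S\|\le1$. For a tensor $G\in(\R^{\cU\times\cL})^{\otimes g}$ and a set $D$ of its modes, let $\partial_DG$ be the result of contracting every mode outside $D$ with $y$.

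\begin{lemma}\label{entropy}
Let $\theta>0$.
\begin{enumerate}
\item[(a)] $\sum_tc_t(\ell(I_t))\tle\Oh{\Lambda/\theta+\theta m^{\lceil r/2\rceil}T}$.
\item[(b)] Let $S\subseteq[r]$ and $g=r-|S|$. For $\beta\in\cL^S$, let $G_{t,\beta}\in(\R^{\cU\times\cL})^{\otimes g}$ be predictable. Then
\[ \sum_{t,\beta}c_t^S(\beta)\ip{G_{t,\beta}}{y^{\otimes g}}\tle
\mathcal{O}\Big(\frac\Lambda\theta+\theta\sum_{D\subseteq[g]}m^{\min(\lceil g/2\rceil+|D|,\,g)}\sum_{t,\beta}\|\partial_DG_{t,\beta}\|^2\Big). \]
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with (b). Fix a round and drop the index $t$ from $c$ and $G$. Let $i_1,\dots,i_g$ be the items at the positions outside $S$, and let $a=\lceil g/2\rceil$. Write the payoff as $c(\beta,\gamma)$ with $\gamma\in\cL^g$. Define operators on $\cH^{\otimes g}$ by
\begin{align*}
C_\beta&=\sum_\gamma c(\beta,\gamma)\bigotimes_{j\le a}E_{(i_j,\gamma_j)}\otimes\bigotimes_{j>a}E_{(i_j,\gamma_j)}^\top,\\
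\widehat G_\beta&=\sum_{\alpha_1,\dots,\alpha_g}G_\beta(\alpha_1,\dots,\alpha_g)\bigotimes_{j\le a}E_{\alpha_j}^\top\otimes\bigotimes_{j>a}E_{\alpha_j}.
\end{align*}
Let $\cC$ be the set of density matrices on $\cH^{\otimes2g}$, and put $F=\sum_\beta C_\beta\otimes\widehat G_\beta$ and $\phi_t(A)=\tr(FA)$. By Lemma~\ref{gram}, the value of $\phi_t$ at $A^*=(\Psi\Psi^\top)^{\otimes2g}$ is the $t$-th term on the left side of (b).

\emph{A predictable variance.} Let $\Pi$ project onto the basis vectors of $\cH^{\otimes g}$ whose $j$-th factor is defined at $i_j$ for all $j>a$. Define $\Pi'$ in the same way for $j\le a$. Then $C_\beta=\Pi'C_\beta\Pi$. The matrix $C_\beta/\kappa^g$ consists of copies of the $k^a\times k^{g-a}$ matrix $c(\beta,\cdot)$, on disjoint rows and disjoint columns. There is one copy for each choice of $g$ partial labelings of $h-1$ items, with the $j$-th undefined at $i_j$. So the operator norm of $C_\beta$ is at most $\kappa^g\|c(\beta,\cdot)\|$. Since $\|c\|\le1$, every vector $\xi$ satisfies
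\[ \|F\xi\|^2\le\Big(\sum_\beta\kappa^g\|c(\beta,\cdot)\|\,\|(\Pi\otimes\widehat G_\beta)\xi\|\Big)^2\le\kappa^{2g}\sum_\beta\|(\Pi\otimes\widehat G_\beta)\xi\|^2. \]
The same argument applies to $F^\top$. Hence both $F^\top F$ and $FF^\top$ are dominated by the predictable matrix
\[ Q=\kappa^{2g}\sum_\beta\left(\Pi\otimes\widehat G_\beta^\top\widehat G_\beta+\Pi'\otimes\widehat G_\beta\widehat G_\beta^\top\right). \]
We set $V_t(A)=\ip QA$.

\emph{Stability.} Take $\reg(A)=-\tr(A\log A)$, so that $M=\Oh\Lambda$. The point $A_t$ is a normalized matrix exponential, and so is positive definite. Let $(\lambda_i,\xi_i)$ and $(\mu_j,\zeta_j)$ be orthonormal eigensystems of $A$ and $A_t$. By \eqref{scalar},
\[ \Delta(A,A_t)=\sum_{i,j}\ip{\xi_i}{\zeta_j}^2\Big(\lambda_i\log\frac{\lambda_i}{\mu_j}-\lambda_i+\mu_j\Big)\ge\|A^{1/2}-A_t^{1/2}\|^2. \]
Moreover,
\[ \phi_t(A)-\phi_t(A_t)=\ip{A^{1/2}-A_t^{1/2}}{FA^{1/2}+F^\top A_t^{1/2}}, \]
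where $\|FA^{1/2}\|^2\le V_t(A)$ and $\|F^\top A_t^{1/2}\|^2\le V_t(A_t)$. This proves \eqref{stable}.

\emph{The variance at $A^*$.} A fixed item lies in a random set of at most $h$ items with probability at most $1/m$. Therefore $\|\Pi\Psi^{\otimes g}\|^2\le m^{a-g}$ and $\|\Pi'\Psi^{\otimes g}\|^2\le m^{-a}$. By Lemma~\ref{gram},
\[ \|\widehat G_\beta\Psi^{\otimes g}\|^2=\ip{G_\beta}{(\Gamma_-^{\otimes a}\otimes\Gamma_+^{\otimes(g-a)})G_\beta}\le4^g\sum_Dm^{|D\setminus[a]|}\|\partial_DG_\beta\|^2. \]
The same bound holds for $\widehat G_\beta^\top$, with exponent $|D\cap[a]|$. Thus
\[ V_t(A^*)\le32^g\sum_{\beta,D}\left(m^{a+|D\setminus[a]|}+m^{g-a+|D\cap[a]|}\right)\|\partial_DG_\beta\|^2. \]
Both exponents are at most $\min(a+|D|,g)$, so (b) follows from Lemma~\ref{leader}.

For (a), take $S=\emptyset$ and $g=r$, and omit the factor $\widehat G$. Then $Q=\kappa^{2r}(\Pi+\Pi')$ and $V_t(A^*)=\Oh{m^{\lceil r/2\rceil}}$.
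\end{proof}

For even $r$, optimizing $\theta$ in part (a) and applying Lemma~\ref{unconstrained} gives regret $\mathcal{O}(\sqrt{k^r\Lambda m^{r/2}T})$. This is the bound of Theorem~\ref{tradeoff}.

\subsection{Odd $r$}\label{odd}

Let $r=2q+1$ with $q\ge1$. Put $p(s)=\min(s-1,q)$, and define thresholds
\[ \tau_1=\left\lceil\frac T{n+\Lambda}\right\rceil,\qquad\tau_s=\left\lceil\frac T{\Lambda m^{p(s)}}\right\rceil\quad(2\le s\le r). \]
Note that $n\le\Lambda m$. We may assume $T\ge n+\Lambda m^q$. Otherwise every strategy has regret at most $2T=\mathcal{O}(\sqrt{\Lambda m^qT})$, which is within all the bounds proved below. It follows that
\begin{equation}\label{tau}
\tau_1\le\frac{2T}{n+\Lambda},\qquad\tau_s\le\frac{2T}{\Lambda m^{p(s)}}\quad(1\le s\le r).
\end{equation}

Consider the sets $S\subseteq[r]$ with $1\in S$ and $2\le|S|\le q+1$. Call such a set \emph{heavy} in round $t$ if at least $\tau_{|S|}$ earlier tuples agree with $I_t$ on $S$. The \emph{type} of the round is a heavy set of maximum size, with ties broken by a fixed rule. If no set is heavy, the type is $\{1\}$. There are $\Oh1$ types and the type is predictable, so we may treat each one separately.

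Fix a type $S_0$. From now on, sums over $t$ include only rounds of this type. Group these rounds by the restriction of $I_t$ to $S_0$, and cut each group into consecutive \emph{batches} of $\tau_{|S_0|}$ rounds, the last of which may be shorter. For $S\supseteq S_0$, an \emph{$S$-class} is a maximal set of rounds in one batch whose tuples agree on $S$.

\begin{lemma}\label{classes}
Every $S$-class has at most $\tau_{|S|}$ rounds. The number of batches is at most $\nu$, where $\nu=2(n+\Lambda)$ if $S_0=\{1\}$ and $\nu=2\Lambda m^{p(|S_0|)}$ otherwise.
\end{lemma}

\begin{proof}
The first claim holds by construction for $S=S_0$. If $|S_0|<|S|\le q+1$, it holds because $S$ is not heavy in the last round of the class. If $|S|>q+1$, the class lies in an $S'$-class with $S_0\subseteq S'\subset S$ and $|S'|=q+1$, and $\tau_{|S|}=\tau_{q+1}$.

There are at most $T/\tau_{|S_0|}$ full batches, and at most one short batch per group. There are at most $n$ groups if $S_0=\{1\}$. Otherwise heaviness implies that there are at most $T/\tau_{|S_0|}$ groups.
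\end{proof}

For an $S$-class $J$, let $u(J,t)=\sum_{t'\in J,\,t'<t}c_{t'}^S$. Write $u_t^S$ for $u(J,t)$ when $J$ is the $S$-class of $t$. For weights $\omega_t\in[0,1]$ and sets $S_0\subseteq S\subseteq S'$, define
\[ X_S(\omega)=\sum_t\omega_t\left(\|u_t^S+c_t^S\|^2-\|u_t^S\|^2\right),\qquad Y_{S,S'}=\sum_t\sum_J\|u(J,t)\|^2, \]
where $J$ ranges over the $S'$-classes contained in the $S$-class of $t$. The quantities $Y$ will be the variance terms in Lemma~\ref{entropy}. The quantities $X$ control both them and the payoff.

\begin{lemma}\label{squares}
\begin{enumerate}
\item[(a)] If $X_{S_0}(1)\tle U$ for a number $U>0$, then $\sum_tc_t(\ell(I_t))\tle\sqrt{\nu U}$.
\item[(b)] Let $\omega_t^S=1-j/\tau_{|S|}$ when $t$ is the $j$-th round of its $S$-class. These weights are predictable and lie in $[0,1]$, and $0\le Y_{S,S'}\le\tau_{|S|}X_{S'}(\omega^S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
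(a) The payoff of $\ell$ on a batch $J$ is one coordinate of $u=\sum_{t\in J}c_t^{S_0}$. So it is at most $1/(2\eta)+\eta\|u\|^2/2$ for any $\eta>0$. By telescoping, the sum of $\|u\|^2$ over all batches is $X_{S_0}(1)$. Take $\eta=\sqrt{\nu/U}$.

(b) Consider an $S$-class with $b\le\tau=\tau_{|S|}$ rounds. Let $e_j$ be the total squared norm of the partial sums of its $S'$-classes after its first $j$ rounds, so $e_0=0$. The class contributes $e_0+\dots+e_{b-1}$ to $Y_{S,S'}$. Its contribution to $\tau X_{S'}(\omega^S)$ is
\[ \sum_{j=1}^b(\tau-j)(e_j-e_{j-1})=(\tau-b)e_b+e_1+\dots+e_{b-1}, \]
which is at least as large.
\end{proof}

\begin{lemma}\label{recursion}
Let $S\supseteq S_0$ and $s=|S|$. For any predictable weights $\omega_t\in[0,1]$,
\[ X_S(\omega)\tle\Oh{T+\sqrt{\Lambda m^{r-s}\tau_sT}}=\Oh{m^{q-p(s)}T}. \]
\end{lemma}

\begin{proof}
The second bound follows from the first, by \eqref{tau} and $s\ge p(s)+1$. We prove the first by downward induction on $s$.

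Let $g=r-s\le2q$. For $\beta\in\cL^S$, regard $c_t(\beta,\cdot)$ as a tensor in $(\R^{\cU\times\cL})^{\otimes g}$, supported on the items of $I_t$ at the positions outside $S$. Let $G_{t,\beta}$ be the sum of these tensors over the \emph{earlier} rounds in the $S$-class of $t$. It is predictable. Identifying its modes with $[r]\setminus S$, we have
\begin{equation}\label{derivatives}
\ip{G_{t,\beta}}{y^{\otimes g}}=u_t^S(\beta),\qquad\sum_{t,\beta}\|\partial_DG_{t,\beta}\|^2=Y_{S,S\cup D}.
\end{equation}
Indeed, fixing the items in the modes $D$ selects one $(S\cup D)$-class $J$, and the corresponding entries of the tensors $\partial_DG_{t,\beta}$ are the entries of $u(J,t)$.

We have $X_S(\omega)\le T+2\sum_t\omega_t\ip{c_t^S}{u_t^S}$. Apply Lemma~\ref{entropy}(b) to the tensors $\omega_tG_{t,\beta}$. For $S'=S\cup D$, the exponent in that lemma is at most
\[ \min(q+|S'|-s,\ r-s)=q+1-s+p(|S'|). \]
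Together with Lemma~\ref{squares}(b), this gives
\[ X_S(\omega)\tle T+\mathcal{O}\Big(\frac\Lambda\theta+\theta\tau_s\sum_{S'\supseteq S}m^{q+1-s+p(|S'|)}X_{S'}(\omega^S)\Big). \]
By induction, each summand with $S'\ne S$ is $\tle\Oh{m^{r-s}T}$. (When $s=r$ there are no such summands.) So for some constant $C$ and all $\theta>0$,
\[ X_S(\omega)\tle T+\frac{C\Lambda}\theta+C\theta\tau_sm^{r-s}T+C\theta\tau_sm^{q+1-s+p(s)}X_S(\omega^S). \]
Choose $\theta=\frac1{3C}\sqrt{\Lambda/(m^{r-s}\tau_sT)}$. By \eqref{tau}, the square of the last coefficient is
\[ \frac{\Lambda\tau_s}{9T}\,m^{1-s+2p(s)}\le\frac29\,m^{1-s+p(s)}\le\frac14. \]
Since $X_S(\omega^S)\ge0$, we obtain
\[ X_S(\omega)\tle\Oh{T+\sqrt{\Lambda m^{r-s}\tau_sT}}+\tfrac12X_S(\omega^S). \]
For $\omega=\omega^S$, moving the last term to the left proves the claim. Substituting that bound back proves it for all $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tradeoff} for odd $r$]
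Combine Lemmas~\ref{classes}, \ref{squares}(a) and \ref{recursion}. For a type $S_0\ne\{1\}$ we get
\begin{equation}\label{heavy}
\sum_tc_t(\ell(I_t))\tle\Oh{\sqrt{\Lambda m^qT}}.
\end{equation}
For $S_0=\{1\}$ we can take $U=\mathcal{O}\big(T+m^qT\sqrt{\Lambda/(n+\Lambda)}\big)$. Since $n+\Lambda\le2\Lambda m$, we have $\nu U=\mathcal{O}(\Lambda m^{q+1/2}T)$. Summing over types and applying Lemma~\ref{unconstrained} gives regret $\mathcal{O}(\sqrt{k^r\Lambda m^{r/2}T})$.
\end{proof}

\subsection{The fidelity regularizer}

The exponent in \eqref{heavy} is $q$ rather than $r/2$, which leaves room for the logarithm when $h=1$. Only the type $\{1\}$ needs a better learner.

The \emph{fidelity} of two positive definite matrices is $\Fid(W,\sigma)=\tr\big[(\sigma^{1/2}W\sigma^{1/2})^{1/2}\big]$. We need some standard facts about it \cite{Uhl,BJL}, whose proofs are recalled in the appendix.

\begin{lemma}\label{fidelity}
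Let $W,\sigma\succ0$, and let $x$ be a square matrix with $xx^\top=\sigma$. There is a square matrix $v$ with $vv^\top=W$ and $\ip vx=\Fid(W,\sigma)$. For every $R\succ0$,
\[ \tfrac12\ip{R^{-1}}W+\tfrac12\ip R\sigma-\Fid(W,\sigma)=\tfrac12\|R^{-1/2}(v-Rx)\|^2. \]
There is an $R\succ0$ with $R\sigma R=W$, and for this $R$ both sides vanish. In particular $\Fid$ is jointly concave.
\end{lemma}

On the set $\cW$ of Section~\ref{relaxations} we use the regularizer
\[ \reg(W)=\Fid(W,\,I_{NK}\otimes\rho)+\log\det(d\rho),\qquad\rho=\rho(W). \]
It is smooth and concave, and the eigenvalues of $W$ lie between $1/(2Kd)$ and $N$. So \eqref{ftrl} is a convex program that can be solved in polynomial time. We check that $\reg$ is bounded, and then that it is stable.

\begin{lemma}\label{range}
For $W\in\cW$ we have $-d\le\reg(W)\le N\sqrt K$.
\end{lemma}

\begin{proof}
We have $\tr W=N$ and $\tr(I_{NK}\otimes\rho)=NK$. By Lemma~\ref{fidelity} and Cauchy--Schwarz, the fidelity lies in $[0,N\sqrt K]$. Since $\rho\succeq I/(2d)$ and $\tr\rho=1$, the second term lies in $[-d\log2,0]$.
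\end{proof}

For a matrix $v$ with $NKd$ rows, let $v_j$ be the block of $Kd$ rows belonging to site $j$. Similarly, $W_{jj}$ denotes the $Kd\times Kd$ diagonal block of site $j$. The next lemma is the central estimate. Its constant does not depend on $N$, $K$ or $d$.

\begin{lemma}\label{site}
Any $W,W'\in\cW$ have factorizations $W=vv^\top$ and $W'=v'v'^\top$ such that
\[ \|v_j'-v_j\|^2\le3\,\Delta(W',W)\qquad\text{for every site } j. \]
\end{lemma}

\begin{proof}
Write $\rho'=\rho(W')$, $\sigma=I\otimes\rho$ and $\sigma'=I\otimes\rho'$. Let $\Delta_1$ and $\Delta_2$ be the Bregman divergences of the two terms of $\reg$. Choose $R\succ0$ with $R\sigma R=W$, and put
\[ \Sigma=\rho^{-1/2}\rho'\rho^{-1/2},\qquad x=I\otimes\rho^{1/2},\qquad x'=x\,(I\otimes\Sigma^{1/2}),\qquad v=Rx. \]
Then $vv^\top=W$ and $x'x'^\top=\sigma'$. Let $v'$ be the factor of $W'$ that Lemma~\ref{fidelity} associates with $x'$. By that lemma, the linear function $\frac12\ip{R^{-1}}{\cdot}+\frac12\ip R{\cdot}$ lies above $\Fid$ and touches it at $(W,\sigma)$. It is therefore the tangent there, and
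\[ \Delta_1=\tfrac12\|R^{-1/2}(v'-Rx')\|^2. \]

We claim that $R_{jj}\preceq I$. Let $\sigma_0=I_K\otimes\rho$. The matrix $W_{jj}$ is block diagonal, and its blocks are positive semidefinite and sum to $\rho$. Hence
\[ R_{jj}\sigma_0R_{jj}\preceq\sum_{j'}R_{jj'}\sigma_0R_{j'j}=W_{jj}\preceq\sigma_0. \]
If $R_{jj}\xi=\lambda\xi$ with $\xi\ne0$, this gives $\lambda^2\xi^\top\sigma_0\xi\le\xi^\top\sigma_0\xi$, and so $\lambda\le1$. This proves the claim. It says that the block of rows $(R^{1/2})_j$ has operator norm at most one, so
\begin{equation}\label{first}
\|(v'-Rx')_j\|^2\le\|R^{-1/2}(v'-Rx')\|^2=2\Delta_1.
\end{equation}

Next, let $\mu_1,\dots,\mu_d$ be the eigenvalues of $\Sigma$. Then $\Delta_2=\sum_i(\mu_i-1-\log\mu_i)$. We have $(Rx'-v)_j=v_j\big(I\otimes(\Sigma^{1/2}-I)\big)$ and $\|v_j\|^2=\tr W_{jj}=1$. So by \eqref{scalar},
\begin{equation}\label{second}
\|(Rx'-v)_j\|^2\le\max_i(\sqrt{\mu_i}-1)^2\le\Delta_2.
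\end{equation}
Combining \eqref{first} and \eqref{second} gives $\|v_j'-v_j\|\le\sqrt{2\Delta_1}+\sqrt{\Delta_2}\le\sqrt{3(\Delta_1+\Delta_2)}$.
\end{proof}

This solves $2$-local prediction with matrix coefficients.

\begin{lemma}\label{matrix}
In each round, let $j_t\ne j_t'$ be predictable sites, and let $Q_t$ be a predictable $d\times d$ matrix. For $b,b'\in[K]$, let $B_t(b,b')$ be a symmetric $d\times d$ matrix that depends linearly on $c_t$ with predictable coefficients, and satisfies $B_t(b,b')^2\preceq Q_t$. Then for each $\theta>0$, a polynomial-time learner guarantees
\[ \sum_tz^\top B_t\big(f(j_t),f(j_t')\big)z\le\sum_t\ip{w_t}{c_t}+\frac{2(N\sqrt K+d)}\theta+4\theta K\sum_t\Big(z^\top Q_tz+\frac{\tr Q_t}d\Big) \]
for all $f:[N]\to[K]$ and all unit vectors $z\in\R^d$.
\end{lemma}

\begin{proof}
Write $j=j_t$ and $j'=j_t'$, and let $B$ be the $Kd\times Kd$ matrix with blocks $B_t(b,b')$. Run \eqref{ftrl} on $\cW$ with
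\[ \phi_t(W)=\ip B{W_{jj'}},\qquad V_t(W)=K\ip{Q_t}{\rho(W)}. \]
If $W=vv^\top$, then $\phi_t(W)=\ip{v_j}{Bv_{j'}}$. Since $W_{j'j'}$ is block diagonal,
\[ \|Bv_{j'}\|^2=\sum_{b,b'}\ip{B_t(b,b')^2}{W_{(j',b')(j',b')}}\le V_t(W). \]
In the same way, $\|B^\top v_j\|^2\le V_t(W)$. With the factorizations of Lemma~\ref{site},
\begin{align*}
|\phi_t(W')-\phi_t(W)|&=\left|\ip{v_j'-v_j}{Bv_{j'}'}+\ip{B^\top v_j}{v_{j'}'-v_{j'}}\right|\\
&\le\sqrt{3\Delta(W',W)}\left(\sqrt{V_t(W')}+\sqrt{V_t(W)}\right),
\end{align*}
which implies \eqref{stable}.

Let $\xi\in\R^{NKd}$ equal $z$ in each block $(i,f(i))$, for $i\in[N]$, and zero elsewhere. The matrix $W^*=\frac12\left(\xi\xi^\top+I/(Kd)\right)$ lies in $\cW$, with $\rho(W^*)=\frac12(zz^\top+I/d)$. Since $j\ne j'$, we have $\phi_t(W^*)=\frac12z^\top B_t(f(j),f(j'))z$. Apply Lemmas~\ref{leader} and~\ref{range} at $W^*$, and double the predictions.
\end{proof}

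\begin{proof}[Proof of Theorem~\ref{main}]
For even $r$ the theorem follows from Theorem~\ref{labels}, which is proved below. If $k\ge n$, a separate copy of exponential weights for each tuple has total regret $\mathcal{O}(\sqrt{n^rT\log k})$, which is enough. So let $r=2q+1$ and $k<n$.

Use Section~\ref{odd} with $h=1$. Then $m=n$ and $\Lambda=\log(enk)=\Oh{\sqrt n}$. By \eqref{heavy}, each type other than $\{1\}$ contributes $\mathcal{O}(\sqrt{n^{r/2}T})$.

Now let $S_0=\{1\}$. Take as sites two disjoint copies of $\cU^q$, with label set $\cL^q$, and set
\[ N=2n^q,\qquad K=k^q,\qquad d=NK,\qquad z=N^{-1/2}\,(y^{\otimes q},y^{\otimes q}). \]
Then $z$ is a unit vector in $\R^d$, and $\ell$ induces a labeling $f$ of the sites. Let $j_t$ be the site in the first copy given by positions $2,\dots,q+1$ of $I_t$. Let $j_t'$ be the site in the second copy given by the last $q$ positions. For $a\in\cL$, take the tensor $G_{t,a}$ from the proof of Lemma~\ref{recursion} with $S=\{1\}$, and view it as an $(nk)^q\times(nk)^q$ matrix. Define
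\[ H_{t,a}=\begin{pmatrix}0&G_{t,a}\\G_{t,a}^\top&0\end{pmatrix},\qquad B_t(b,b')=\sum_ac_t(a,b,b')H_{t,a},\qquad Q_t=\frac1{K^2}\sum_aH_{t,a}^2. \]
Since $\sum_ac_t(a,b,b')^2\le k^{1-r}=K^{-2}$, Cauchy--Schwarz gives $B_t(b,b')^2\preceq Q_t$.

Let $S_1=\{1,\dots,q+1\}$ and $S_2=\{1\}\cup\{q+2,\dots,r\}$. By \eqref{derivatives},
\begin{gather*}
N\,z^\top B_t\big(f(j_t),f(j_t')\big)z=2\ip{c_t^{S_0}}{u_t^{S_0}},\\
\sum_tz^\top Q_tz=\frac{Y_{S_0,S_1}+Y_{S_0,S_2}}{NK^2},\qquad\sum_t\frac{\tr Q_t}d=\frac{2Y_{S_0,[r]}}{NK^3}.
\end{gather*}
The sets $S_1$, $S_2$ and $[r]$ all have size at least $q+1$. By Lemmas~\ref{squares}(b) and~\ref{recursion}, each of these three quantities $Y$ is therefore $\tle\Oh{\tau_1T}$. Lemma~\ref{matrix} now gives
\[ X_{S_0}(1)\le T+2\sum_t\ip{c_t^{S_0}}{u_t^{S_0}}\tle T+\Oh{\frac{N^2K}\theta+\frac{\theta\tau_1T}K}. \]
Choose $\theta=NK/\sqrt{\tau_1T}$. Since $\tau_1\le2T/n$, we obtain $X_{S_0}(1)\tle\mathcal{O}(n^{q-1/2}T)$.

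There are $\nu=\Oh n$ batches, so by Lemma~\ref{squares}(a) this type also contributes $\mathcal{O}(\sqrt{n^{r/2}T})$. Summing over types and applying Lemma~\ref{unconstrained} completes the proof.
\end{proof}

\subsection{Grouping labels}

We use two published results. The first is the efficient strategy for $2$-local prediction with regret $\mathcal{O}(\sqrt{nkT})$ \cite{ACLR}. The second is that exponential weights over $s$ actions has regret $\mathcal{O}(\sqrt{t\log s})$ after any number $t$ of rounds \cite{CBL}.

\begin{proof}[Proof of Theorem~\ref{labels}]
Treating each half of a tuple as one item replaces $(n,k)$ by $(n^{r/2},k^{r/2})$, so it is enough to consider $r=2$. If $k\le n$, then $nk=\mathcal{O}(n^2\log(1+k/n))$ and the first result applies.

If $k>n$, split $\cL$ into $n$ nonempty groups of size at most $\lceil k/n\rceil$. For each pair of items $(i,j)$ and each pair of groups $(P,P')$, keep a copy of exponential weights over $P\times P'$. Update it in each of the $T_{ij}$ rounds in which $(i,j)$ is presented. Let $c_t'(P,P')\in[-1,1]$ be the payoff in round $t$ of the copy belonging to $I_t$ and $(P,P')$. Run the strategy of \cite{ACLR} on the payoffs $c_t'$, with the groups as labels. Play the mixture of the copies that its distribution prescribes.

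Our payoff is at least that of any fixed assignment of groups under the $c_t'$, minus $\mathcal{O}(n\sqrt T)$. The assignment induced by $\ell$ earns at least the payoff of $\ell$, minus
\[ \sum_{i,j}\Oh{\sqrt{T_{ij}\log\lceil k/n\rceil}}=\Oh{n\sqrt{T\log(1+k/n)}}.\qedhere \]
\end{proof}

\section{Conclusion}

\subsection{Further work}

\subsubsection{The dependence on $k$}

For even $r$ the regret is $\mathcal{O}(\sqrt{(nk)^{r/2}T})$. For odd $r$ we have $k^r$ in place of $k^{r/2}$, so Theorem~\ref{main} improves on splitting the tuple into halves only when $k^{r-1}=o(n)$. We do not know whether $k^{r/2}$ can be achieved together with $n^{r/2}$. One obstacle is Lemma~\ref{squares}(a), which bounds one coordinate of a vector by its Euclidean norm.

\subsubsection{The logarithm for growing $h$}

For random instances, the refutation trade-off holds with no logarithmic loss \cite{SH}. This suggests that the logarithm in Theorem~\ref{tradeoff} is unnecessary. Our regularizer does not remove it, because the term $\log\det\rho$ costs the dimension of $\rho$, and that dimension would be exponential in $h$.

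\subsection{Discussion}

A learner with small regret gives a refutation algorithm, so local prediction is at least as hard as refuting random parity equations. For a constant number of labels, our results show that the best known bounds for the two problems agree, up to a constant factor in polynomial time and up to one logarithm beyond it. The concentration that refutation algorithms draw from random signs is supplied here by the learner itself. Whenever one of the relevant sums grows too large, that growth earns a payoff for one of its components.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{unconstrained}]
Let $\delta(w)$ be the distance, in the norm $\|\cdot\|_1$, from $w$ to the set of distributions on $\cL^r$. This function is convex, and its subgradients have entries in $[-1,1]$. When the unconstrained learner proposes $w_t$, play a nearest distribution $p_t$, and let $s_t$ be a subgradient of $\delta$ at $w_t$. Both can be found by linear programming. Let $c_t$ be the payoff in the original game. Every distribution $x$ satisfies
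\[ \ip{s_t}{w_t-x}\ge\delta(w_t)-\delta(x)=\|w_t-p_t\|_1\ge\ip{c_t}{w_t-p_t}. \]
Therefore $\ip{c_t}{x-p_t}\le\ip{c_t-s_t}{x-w_t}$. Give the unconstrained learner the payoff $(c_t-s_t)/(2k^{r/2})$, whose entries are at most $k^{-r/2}$ in absolute value. Taking $x$ to be the point mass at $\ell(I_t)$ and summing over $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{gram}]
Let $a_0=\big(2\binom n{h-1}\big)^{-1/2}$ and $a_1=\big(2\binom nh\big)^{-1/2}$ be the two coefficients of $\Psi$. There are $\binom{n-1}{h-1}$ sets of $h-1$ items that avoid a given item, and
\[ a_0^2\binom{n-1}{h-1}=\frac{n-h+1}{2n},\qquad a_1^2\binom{n-1}{h-1}=\frac h{2n}. \]
Hence $\ip\Psi{E_\alpha\Psi}=\kappa a_0a_1\binom{n-1}{h-1}y_\alpha=y_\alpha$.

The diagonal entries of $\Gamma_+$ equal $\kappa^2a_0^2\binom{n-1}{h-1}=2m$. For $\alpha\ne\alpha'$, the supports of $E_\alpha\Psi$ and $E_{\alpha'}\Psi$ meet only if $y_\alpha=y_{\alpha'}=1$. In that case they meet in the $\binom{n-2}{h-2}$ restrictions of $\ell$ to sets of size $h$ containing both items. Thus
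\[ \Gamma_+=2mI+\gamma\left(yy^\top-\operatorname{diag}(y)\right),\qquad\gamma=2m\,\frac{h-1}{n-1}\in[0,2]. \]

The vector $E_\alpha^\top\Psi$ vanishes unless $y_\alpha=1$. In that case its squared norm is
\[ \gamma_1=\kappa^2a_1^2\binom{n-1}{h-1}=\frac{2n}{n-h+1}\le4. \]
Two such vectors with different indices have inner product $\gamma_2=\kappa^2a_1^2\binom{n-2}{h-1}\in[0,\gamma_1]$. Thus $\Gamma_-=\gamma_2yy^\top+(\gamma_1-\gamma_2)\operatorname{diag}(y)$. Both bounds follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{fidelity}]
The square factors of $W$ are the matrices $W^{1/2}O$ with $O$ orthogonal. The maximum of $\ip vx$ over them is the sum of the singular values of $W^{1/2}x$, which equals $\Fid(W,\sigma)$. Let $v$ attain it. The stated identity follows by expanding the square.

The matrix $R=\sigma^{-1/2}(\sigma^{1/2}W\sigma^{1/2})^{1/2}\sigma^{-1/2}$ satisfies $R\sigma R=W$ and $\ip{R^{-1}}W=\ip R\sigma=\Fid(W,\sigma)$. So both sides of the identity vanish for this $R$. It follows that $\Fid$ is a minimum of linear functions, and is therefore concave.
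\end{proof}

\end{document}
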